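\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Oset}{\mathrm{O}}

\begin{document}

\title{The complexity of proving robustness for Bayesian heavy-tailed linear regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of \emph{resolution of conflict} describes what becomes of a posterior distribution when outliers are sent to infinity. For linear regression with regularly or log-regularly varying errors and normal or sub-exponential coefficient priors, Gagnon (2025) gave a simple proof that a bound on the proportion of outliers guarantees robustness for every design. We determine how far this simplicity extends. We assume that the error scale has finite inverse moments and that the coefficients, possibly after division by the scale, are independent of it and of each other, with an arbitrary common prior distribution $\mu$. The bound on the proportion suffices if and only if all moments of $\mu$ are finite. For \emph{every} other $\mu$, deciding robustness is coNP-hard, already for additive two-way tables with one observation per cell and an arbitrarily small proportion of outliers. Robustness then does not always have a proof of polynomial length, unless $\mathrm{NP}=\mathrm{coNP}$. Nor can the breakdown point of a general design be approximated within a constant factor in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For Student's $t$ priors, the problem is coNP-complete when the tail exponents of the prior and the errors are rational. Finally, we construct explicit smooth multimodal distributions $\mu$, arbitrarily close to the normal in total variation and with any prescribed number of finite moments, for which robustness is undecidable.
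\end{abstract}

\section{Introduction}\label{sec:intro}

A robust method should not let a few aberrant observations carry its estimates arbitrarily far. Whether a Bayesian model meets this requirement depends on the prior as well as on the error distribution. Take a $10\times10$ table in which each entry is the sum of a row effect, a column effect and a Student's $t$ error with 4 degrees of freedom, the squared error scale having an inverse-gamma prior. Add a large number $\omega$ to the ten entries of the first row. With independent normal priors on the effects, the posterior distribution has a limit as $\omega\to\infty$. With Cauchy priors, posterior mass escapes to infinity. (These facts follow from Propositions \ref{prop:robust} and \ref{prop:break} below.) In this example the danger is easy to spot, since one row effect explains all the outliers. Our subject is how difficult it is to spot in general.

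In the frequentist literature, it is well understood that the resistance of a regression estimator is tied to the combinatorics of the design; see Mizera and M\"uller (1999) for M-estimators and Terbeck and Davies (1998) for two-way tables. The Bayesian theory, reviewed by O'Hagan and Pericchi (2012), began with location models (Dawid, 1973; O'Hagan, 1979), and whole robustness for a location and a scale was obtained by Desgagn\'e (2015). For regression with log-regularly varying errors and $p$ continuous covariates, robustness has been proved for broad classes of priors when the non-outliers outnumber the outliers by $2p-1$ (Gagnon et al., 2020) or by $p$ (Hamura et al., 2022; Hamura, 2023). Gagnon and Hayashi (2023) treat Student's $t$ errors. For a contamination model with continuous covariates, Hamura et al.\ (2024) give a sufficient and nearly necessary condition on the prior of the scale.

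Gagnon (2025) argues that the general priors in such results are what makes their proofs difficult. With a conjugate normal prior, or sub-exponential priors on the coefficients, he obtains a short proof of a theorem whose only condition on the data is a bound on the proportion of outliers. The design plays no role. Arashi and Sadeghkhani (2026) have since obtained design-free results for multivariate responses, again with a light-tailed coefficient prior, along with converses for when the outliers are too numerous. These works leave two questions. For which priors is it enough to count the outliers? For the remaining priors, could some other simple argument establish robustness whenever it holds?

We answer both questions for coefficients that are drawn independently from an arbitrary distribution $\mu$, and possibly multiplied by the error scale, the latter having finite inverse moments. Counting is enough exactly when $\mu$ has finite moments of all orders. As soon as one moment is infinite, of however high an order, robustness is coNP-hard to decide, even for two-way tables like the one above. Unless $\mathrm{NP}=\mathrm{coNP}$, every sufficient condition that can be verified efficiently therefore misses some robust tables. Under another standard complexity assumption, no efficient method determines the number of outliers that a general design tolerates, even up to a constant factor. We also prove an impossibility result that needs no such assumption: for an explicit small perturbation of the normal distribution, robustness is undecidable. To our knowledge, these are the first complexity lower bounds for posterior robustness in the sense of resolution of conflict.

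Several ingredients come from elsewhere. The positive part of our result is a modest extension of Gagnon (2025), by dominated convergence arguments of the kind used by Hamura et al.\ (2022, 2024). It is known to be NP-hard to satisfy as many linear equations as possible (Amaldi and Kann, 1995). Related hardness results concern robust regression estimators (Price et al., 2022) and two-way tables modulo 2 (Roth and Viswanathan, 2008). Our reduction has further constraints to meet. The design is a complete table, the question is whether the zero vector gives the best fit, and any better fit must be affordable under a prior of which we know only that it lacks a moment. The undecidability result rests on Matiyasevich's theorem and on B\"uchi's idea of recognizing consecutive squares by their second differences (see Pasten et al., 2010). It differs from the noncomputability of conditioning (Ackerman et al., 2019), as each of our posterior distributions has an explicit density up to normalization.

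Section \ref{sec:context} sets out the model and Section \ref{sec:results} states the results. The two theorems are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}, and Section \ref{sec:conclusion} concludes. The appendices contain two lemmas and the matching upper bound for Student's $t$ priors.

A remark on scope is in order. Our lower bounds are worst-case statements in which $p$ is allowed to grow, and they concern the task of establishing robustness for a given data set. They do not prevent a useful sufficient condition from having a short proof. What they exclude is a condition that is both exhaustive and easy to verify.

\section{Context, model and assumptions}\label{sec:context}

We consider the model
\[
 Y_i=x_i^T\beta+\sigma\varepsilon_i,\qquad i=1,\ldots,n,
\]
where $\beta\in\R^p$, $\sigma>0$, and the errors $\varepsilon_i$ are independent of each other and of $(\beta,\sigma)$, with density $f$. The design matrix $X$, whose rows are the $x_i^T$, is fixed and arbitrary. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_0$ for the number of nonzero components. Our assumption on the errors is that of Gagnon (2025). It covers the Student's $t$ and log-Pareto-tailed normal distributions.

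\begin{Assumption}\label{ass:f}
The density $f$ is positive, bounded, symmetric and nonincreasing on $[0,\infty)$. For some $C_f,\alpha>0$, as $y\to\infty$, either $f(y)\sim C_fy^{-(\alpha+1)}$ (the regularly varying case) or $f(y)\sim C_fy^{-1}(\log y)^{-(\alpha+1)}$ (the log-regularly varying case).
\end{Assumption}

To treat the two cases together, let $(\theta,\lambda)=(\alpha+1,0)$ in the first and $(\theta,\lambda)=(1,\alpha+1)$ in the second. For $u\ge1$, put $W(u)=u^\theta(1+\log u)^\lambda$. This function is increasing, and for some constants $c,C>0$,
\begin{equation}\label{eq:W}
 W(u)\ge u^\theta\ge u,\qquad W(uu')\le W(u)W(u'),\qquad \frac{c}{W(1+|y|)}\le f(y)\le\frac{C}{W(1+|y|)}
\end{equation}
for all $u,u'\ge1$ and $y\in\R$.

\begin{Assumption}\label{ass:prior}
Under the prior, $\beta=\sigma^\kappa z$, where $\kappa\in\{0,1\}$. The components of $z$ are independent of each other and of $\sigma$, with a common distribution $\mu$. Moreover, $\E[\sigma^{-m}]<\infty$ for all $m>0$.
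\end{Assumption}

Here $\mu$ is any probability distribution on $\R$; it need not have a density. The conjugate prior corresponds to $\kappa=1$, a normal $\mu$ and an inverse-gamma $\sigma^2$. The alternative prior of Gagnon (2025), with identically distributed coefficients, corresponds to $\kappa=0$ and a sub-exponential $\mu$.

Throughout, Assumptions \ref{ass:f} and \ref{ass:prior} hold, and $f$, $\kappa$, $\mu$ and the distribution of $\sigma$ are fixed. The input of an algorithm consists of the data only, including $n$ and $p$. The symbols $\E$ and $\Prob$ refer to the prior. The positive constants $c$ and $C$ may change from line to line, but never depend on $\beta$, $\sigma$ or the parameter $\omega$ introduced next.

\section{Complexity characterization results}\label{sec:results}

As usual in resolution of conflict, the observations follow paths
\[
 y_i=a_i+b_i\omega,\qquad \omega\to\infty .
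\]
We call $(X,a,b)$ a \emph{configuration}. Its set of outliers is $\Oset=\{i:b_i\ne0\}$, and $\ell=|\Oset|$. The configuration is \emph{admissible} if
\[
 \theta\ell<n .
\]
In the regularly varying case, this is Assumption 3 of Gagnon (2025). In the log-regularly varying case it is weaker, as that assumption requires $\ell\le n/2$. Configurations given to an algorithm have rational entries. The $a_i$ play no role in our arguments, and in our constructions they may all be set to $1$, or all to $-1$.

Let $r_i=y_i-x_i^T\beta$. The posterior distribution $\pi_\omega$ has density $H_\omega/\E[H_\omega]$ with respect to the prior, where
\[
 H_\omega=\frac{\prod_{i=1}^n\sigma^{-1}f(r_i/\sigma)}{\prod_{i\in\Oset}f(y_i)} .
\]
It is proper because $f$ is bounded and $\E[\sigma^{-n}]<\infty$. For each fixed $(\beta,\sigma)$, Assumption \ref{ass:f} gives (Gagnon, 2025, Proposition 3)
\[
 H_\omega\to H_\infty:=\sigma^{(\theta-1)\ell}\prod_{i\notin\Oset}\sigma^{-1}f(r_i/\sigma).
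\]
The candidate limit $\pi_\infty$ thus has density $H_\infty/\E[H_\infty]$. It is the posterior given the non-outliers, tilted by $\sigma^{\alpha\ell}$ in the regularly varying case.

\begin{Proposition}\label{prop:equiv}
For an admissible configuration, $0<\E[H_\infty]<\infty$ and the following are equivalent: (i) $\E[H_\omega]\to\E[H_\infty]$; (ii) $\pi_\omega\to\pi_\infty$ in total variation; (iii) $\pi_\omega\to\pi_\infty$ weakly.
\end{Proposition}

\begin{proof}
By Lemma \ref{lem:bounds} in Appendix \ref{app:lemmas}, the function
\[
 G(\sigma):=\sigma^{-n}W(1+\sigma)^\ell
\]
is integrable, and there is $c_0\in(0,1)$ such that $H_\omega\le CG(\sigma)$ when $\|\beta\|\le c_0\omega$ and $\omega$ is large. Hence $0<H_\infty\le CG(\sigma)$. Scheff\'e's lemma shows that (i) implies (ii), which implies (iii). Finally, take a continuous, compactly supported $\phi\ge0$ with $\E[\phi H_\infty]>0$. By dominated convergence, $\E[\phi H_\omega]\to\E[\phi H_\infty]$, so (iii) implies (i).
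\end{proof}

We call an admissible configuration \emph{robust} when these statements hold, which is the conclusion of Theorem 1 of Gagnon (2025). We say that it \emph{breaks down} if, for some $c>0$, $\pi_\omega(\|\beta\|>c\omega)\to1$ along a sequence of values of $\omega$ tending to infinity. A configuration that breaks down is not robust.

A \emph{two-way table} is a configuration with exactly one observation in each cell of a rectangular array. There is one coefficient per row and one per column, and $x_i^T\beta$ is the sum of the row and column coefficients of cell $i$. We can now state the main result.

\begin{Theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:f} and \ref{ass:prior} hold.
\begin{description}
\item[(a)] If all absolute moments of $\mu$ are finite, then every admissible configuration is robust.

\item[(b)] If some absolute moment of $\mu$ is infinite, then for every fixed $\delta\in(0,1/\theta)$, deciding robustness is coNP-hard for two-way tables with $\ell\le\delta n$ and integers $|b_i|\le3$. More precisely, a polynomial-time algorithm transforms a graph and an integer $K$ into such a table. The table breaks down if the graph has an independent set of more than $K$ vertices, and it is robust otherwise.

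\item[(c)] Suppose that some absolute moment of $\mu$ is infinite and that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix any $B>1$. No polynomial-time algorithm, given a rational design $X$ and an integer $\ell_0$ with $\theta B\ell_0<n$, distinguishes between the following cases:
\begin{itemize}
\item some configuration with design $X$ and at most $\ell_0$ outliers breaks down;
\item every configuration with design $X$ and at most $B\ell_0$ outliers is robust.
\end{itemize}
\end{description}
\end{Theorem}

Deciding whether a graph has an independent set (a set of pairwise non-adjacent vertices) of more than $K$ vertices is NP-complete (Karp, 1972), so the second statement in (b) implies the first. The assumption in (c) says that NP-complete problems have no randomized polynomial-time algorithms. Under that assumption, (c) shows that the breakdown point cannot be efficiently approximated within any constant factor.

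To turn (b) into a statement about proofs, we follow Cook and Reckhow (1979). A \emph{proof system} is a polynomial-time algorithm that receives an admissible configuration and a string of symbols, and accepts only if the configuration is robust. An accepted string is a \emph{proof}. Any theorem whose hypotheses on the data can be checked in polynomial time gives a proof system, and so does any sound formal theory with efficiently checkable derivations. The system has \emph{short proofs} if every robust admissible configuration has a proof of length polynomial in the size of the configuration.

\begin{Corollary}\label{cor}
Under Assumptions \ref{ass:f} and \ref{ass:prior}, statements (i) and (ii) below are equivalent. If $\mathrm{NP}\ne\mathrm{coNP}$, they are also equivalent to (iii).
\begin{enumerate}
\item[(i)] All absolute moments of $\mu$ are finite.
\item[(ii)] For some $\delta>0$, every admissible configuration with $\ell\le\delta n$ is robust.
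\item[(iii)] Some proof system has short proofs.
\end{enumerate}
\end{Corollary}

\begin{proof}
If (i) holds, Theorem \ref{thm:main}(a) gives (ii), and the system that always accepts gives (iii). If (i) fails, Theorem \ref{thm:main}(b) provides counterexamples to (ii). Moreover, short proofs for its tables would certify the absence of large independent sets, which would imply $\mathrm{NP}=\mathrm{coNP}$.
\end{proof}

One may ask whether coNP-hardness is the whole difficulty. For priors with power tails it is. The next proposition includes the Student's $t$ prior with $q-1$ degrees of freedom, and is proved in Appendix \ref{app:student}.

\begin{Proposition}\label{prop:complete}
Suppose that, for some $q>1$, $\mu$ has a density that is at most $C|t|^{-q}$ for all $t\ne0$ and at least $c|t|^{-q}$ for all large $|t|$. If $q$ and $\theta$ are rational, then deciding whether an admissible configuration is robust is coNP-complete.
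\end{Proposition}

For less regular priors, the problem can be much harder. For $j\ge3$, define
\[
 \Lambda_j=2^{j!},\qquad S_j=\{4,8\}\cup\{s^2: s\in\mathbb{Z},\ j^3\le s\le j^3+j\}.
\]
For an integer $m\ge1$, let $\mu_m$ be the distribution with density proportional to
\begin{equation}\label{eq:mum}
 \varphi(t)+\sum_{j\ge3}\Lambda_j^{-(m+1)}\sum_{u\in S_j}\varphi(t-u\Lambda_j),
\end{equation}
where $\varphi$ is the standard normal density. This density is smooth, positive and bounded. We have $|S_j|=j+3$, $\max S_j\le2j^6$ and $\sum_{j\ge3}(j+3)/\Lambda_j<1$. It follows that $\mu_m$ has a finite $m$th absolute moment and lies within $64^{-m}$ of the standard normal distribution in total variation.

\begin{Theorem}\label{thm:undec}
Suppose that Assumptions \ref{ass:f} and \ref{ass:prior} hold with $\mu=\mu_m$. There is an algorithm that transforms any multivariate polynomial with integer coefficients into an admissible configuration with integer entries and identical outliers. The configuration breaks down if the polynomial has an integer root, and it is robust otherwise. Consequently, robustness is undecidable, and in every proof system some robust admissible configuration has no proof of any length.
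\end{Theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

We first relate robustness to a counting problem, which yields Result (a). We then encode hard problems into that count to obtain Results (b) and (c).

\subsection{Counting fitted observations, and Result (a)}

Say that $v\in\R^p$ \emph{fits} observation $i$ if $x_i^Tv=b_i$, and let $N(v)$ be the number of observations that $v$ fits. These are the observations whose residuals remain bounded at $\beta=\omega v$. The zero vector fits exactly the non-outliers, so $N(0)=n-\ell$. Put
\[
 \Delta=\max_{v\in\R^p}N(v)-N(0)\in\{0,\ldots,\ell\}.
\]
The idea is that moving $\beta$ to $\omega v$ multiplies the likelihood by about $W(\omega)^{N(v)-N(0)}$, and that only the prior can offset this gain. The next two propositions make this precise in each direction.

\begin{Proposition}\label{prop:robust}
An admissible configuration is robust if $\E[W(1+\|z\|)^\Delta]<\infty$. In particular, it is robust for every $\mu$ if $\Delta=0$.
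\end{Proposition}

\begin{proof}
By Lemma \ref{lem:fit}, there is $\eta\in(0,1)$ such that, for large $\omega$ and every $\beta$, the observations with $|r_i|<\eta\omega$ are all fitted by a single vector. There are at most $n-\ell+\Delta$ of them, so at least $\ell-\Delta$ residuals satisfy $|r_i|\ge\eta\omega$. Lemma \ref{lem:bounds}(i) gives
\[
 H_\omega\le C\sigma^{-n}W(1+\sigma)^{\ell-\Delta}W(\omega)^\Delta .
\]
If $\|\beta\|>c_0\omega$, then $\omega\le c_0^{-1}(1+\sigma)(1+\|z\|)$, and \eqref{eq:W} yields
\[
 H_\omega\le CG(\sigma)W(1+\|z\|)^\Delta .
\]
If $\|\beta\|\le c_0\omega$, the same bound holds by Lemma \ref{lem:bounds}(ii). The bound is integrable because $\sigma$ and $z$ are independent, so $\E[H_\omega]\to\E[H_\infty]$ by dominated convergence.
\end{proof}

Result (a) follows, since $W$ grows polynomially. The proposition also explains the counting conditions recalled in Section \ref{sec:intro}. If any $p$ rows of $X$ are linearly independent, a nonzero vector fits at most $\ell+p-1$ observations, so $\Delta=0$ whenever $n-\ell\ge\ell+p-1$.

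\begin{Proposition}\label{prop:break}
Consider an admissible configuration. Suppose that there are constants $c,R,\gamma>0$, numbers $t_j\to\infty$ and vectors $v^{(j)}$ such that $Xv^{(j)}$ does not depend on $j$ and
\[
 \Prob(\|z-t_jv^{(j)}\|\le R)\ge c\,t_j^{-\gamma},\qquad N(v^{(j)})-N(0)\ge\gamma+2 .
\]
Then the configuration breaks down.
\end{Proposition}

\begin{proof}
Choose a compact interval $I\subset(0,\infty)$ with $\Prob(\sigma\in I)>0$. It is covered by at most $Ct_j$ subintervals of length at most $1/t_j$, so one of them, $I_j$, has $\Prob(\sigma\in I_j)\ge c/t_j$. Take $s_j\in I_j$ and $\omega_j=s_j^\kappa t_j$. The event $\{\sigma\in I_j,\ \|z-t_jv^{(j)}\|\le R\}$ has probability at least $c\,t_j^{-\gamma-1}$. On this event,
\[
 X\beta-\omega_jXv^{(j)}=\sigma^\kappa X(z-t_jv^{(j)})+(\sigma^\kappa-s_j^\kappa)\,t_jXv^{(j)}
\]
is bounded uniformly in $j$. Lemma \ref{lem:bounds}(iii) and \eqref{eq:W} then give $H_{\omega_j}\ge c\,t_j^{\gamma+2}$. Therefore $\E[H_{\omega_j}]\to\infty$. By Lemma \ref{lem:bounds}(ii), the contribution of $\{\|\beta\|\le c_0\omega_j\}$ to this expectation is bounded, so the posterior probability of that set tends to $0$.
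\end{proof}

For the rest of this section, suppose that the $m$th absolute moment of $\mu$ is infinite for some integer $m$, and put $\gamma_0=m+2$. Infinitely many integers $t$ satisfy $\mu([t-1,t+1])\ge|t|^{-\gamma_0}$, since otherwise $\sum_t(|t|+1)^m\mu([t-1,t+1])$ would be finite. Infinitely many of them have the same sign $\varsigma\in\{-1,1\}$. Write these as $\varsigma t_j$, with $t_j\to\infty$. If $R\ge1$ satisfies $\mu([-R,R])>0$, then
\[
 \Prob(\|z-t_j\varsigma v\|\le R)\ge c\,t_j^{-\gamma_0p}\qquad\text{for every }v\in\{0,1\}^p .
\]
By Proposition \ref{prop:break}, an admissible configuration breaks down whenever
\begin{equation}\label{eq:gain}
 N(\varsigma v)-N(0)\ge\gamma_0p+2\qquad\text{for some }v\in\{0,1\}^p .
\end{equation}
The constants $\gamma_0$ and $\varsigma$ depend only on $\mu$, so they can be built into our algorithms. We present the constructions for $\varsigma=1$. For $\varsigma=-1$, one replaces $b$ by $-b$, which leaves $\Delta$ unchanged.

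\subsection{Result (b)}

We construct a table that satisfies \eqref{eq:gain} if the graph has an independent set of more than $K$ vertices, and that has $\Delta=0$ otherwise. Let the graph have vertex set $V$ and edge set $E$, with each edge oriented arbitrarily. We may assume that $0\le K\le|V|$. Put $k=|V|+|E|+1$.

\emph{Step 1: a small array.} Form an array with a row for each vertex, a column for each edge and one further column, labelled $0$. Every entry in column $0$ is $2$. The column of an edge $e=(s,t)$ has entry $2$ in row $s$, entry $1$ in row $t$ and entry $3$ elsewhere. Give each line (row or column) a cost: the degree of $s$ for row $s$, $K$ for column $0$, and $1$ for each other column. All costs are at most $k$.

Assign effects $u_s\in\{0,1\}$ to the rows and $w_0,w_e\in\{0,1\}$ to the columns. For a cell with effects $u$ and $w$, the indicator that $u+w$ equals the entry is $u+w-2uw$ for an entry $1$, $uw$ for an entry $2$, and $0$ for an entry $3$. The number of fitted cells, minus the total cost of the lines with effect $1$, is therefore
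\[
 F(u,w)=w_0\Bigl(\sum_{s\in V}u_s-K\Bigr)+\sum_{e=(s,t)\in E}\bigl[w_e(u_s-2u_t)-u_s\bigr].
\]
Let $U=\{s:u_s=1\}$ and let $e(U)$ be the number of edges within $U$. The maximum over $w_e$ of the term in square brackets is $-u_su_t$, so
\[
 \max_wF(u,w)=\max\{|U|-K,0\}-e(U).
\]
This is at least $1$ if $U$ is independent and $|U|>K$. Conversely, if it is positive, then deleting one endpoint of each edge within $U$ leaves an independent set of at least $|U|-e(U)>K$ vertices. Thus, if there is no such independent set, $F\le0$ on $\{0,1\}^k$. Since $F$ is affine in each variable, we then have $F\le0$ on all of $[0,1]^k$.

\emph{Step 2: the table.} Fix an integer $D\ge\max\{3,1/\delta\}$ and put
\[
 M=2\gamma_0(1+4D)k,\qquad P=Mk,\qquad L=2DP .
\]
Replace each line of the small array by $M$ copies, which gives $P$ \emph{inner} lines. Add $L$ \emph{core} rows and $L$ core columns. Define the values $b_i$ as follows.
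\begin{itemize}
\item Where an inner row meets an inner column, $b_i$ is the corresponding entry of the small array.
\item Where a core row meets a core column, $b_i=0$. We call these the core cells.
\item An inner line of cost $d$ meets core lines in $L$ cells. Of these, $(L-Md)/2$ have $b_i=1$ and the other $(L+Md)/2$ have $b_i=0$.
\end{itemize}
These counts are nonnegative integers, since $L$ and $M$ are even and $Md\le P\le L$. The table has $O(k^4)$ cells and is constructed in polynomial time. At most $PL+P^2\le2PL$ cells are not core cells, so $\ell/n\le2P/L\le\delta$ and the table is admissible. The number of coefficients is $p=P+2L=(1+4D)Mk$, so $\gamma_0p=M^2/2$.

Call $v$ \emph{binary} if its core effects are $0$ and its inner effects lie in $\{0,1\}$. For such a vector, an inner line of cost $d$ has $Md$ fewer fitted cells along the core lines when its effect is $1$ than when it is $0$. Let $\bar u$ and $\bar w$ be the averages of the effects over the $M$ copies of each line. The indicators in Step 1 are affine in each effect, and the zero vector fits no cell where two inner lines meet. Summing over the cells gives
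\begin{equation}\label{eq:F}
 N(v)-N(0)=M^2F(\bar u,\bar w).
\end{equation}

\emph{Step 3: some maximizer of $N$ is binary.} Let $v$ maximize $N$ over $\R^p$. Since $N(v)\ge N(0)\ge L^2$, the vector $v$ fits at least $L^2-2PL$ core cells. Some core row therefore has at most $2P$ unfitted core cells. Adding a constant to all row effects and subtracting it from all column effects does not change $N$, so we may assume that this row has effect $0$. At least $L-2P$ core columns then have effect $0$.

No change of a single effect can increase $N(v)$, and $L\ge6P$. In a core row, the effect $0$ fits at least $L-2P$ cells, whereas any other effect fits at most $3P$. Hence all core rows have effect $0$. In a core column, the effect $0$ now fits at least $L$ cells and any other effect at most $P$, so all core columns have effect $0$. Finally, in an inner line, the effect $0$ fits at least $L/2$ cells and an effect outside $\{0,1\}$ fits at most $P$. Thus $v$ is binary.

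\emph{Step 4: conclusion.} If the graph has no independent set of more than $K$ vertices, then Steps 1 and 3 and \eqref{eq:F} give $\Delta=0$. The table is robust by Proposition \ref{prop:robust}. Otherwise, take $(u,w)\in\{0,1\}^k$ with $F(u,w)\ge1$ and give each copy of a line the effect of that line. The resulting binary vector satisfies $N(v)-N(0)\ge M^2\ge\gamma_0p+2$, so the table breaks down by \eqref{eq:gain}. This proves Result (b).

The proof applies equally to the full-rank parametrization with an intercept, taking a core row and a core column as reference levels. Indeed, the column space of $X$ is the same, and binary vectors still have components in $\{0,1\}$.

\subsection{Result (c)}

We use Theorem 1.1(a) of Bhattiprolu et al.\ (2025). It states that if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $\Gamma>1$ is a constant, then no polynomial-time algorithm, given a rationally specified subspace $\mathcal V\subseteq\R^k$ and a positive integer $s$, distinguishes between these cases:
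\begin{enumerate}
\item[(I)] some nonzero $u\in\mathcal V\cap\{0,1\}^k$ has $\|u\|_0\le s$;
\item[(II)] every nonzero $u\in\mathcal V$ has $\|u\|_0\ge\Gamma s$.
\end{enumerate}
Choose an integer $\Gamma>\max\{2,\theta\}B$. We may assume that $p:=\dim\mathcal V\ge1$ and $k\ge\Gamma s$, since otherwise one of the two cases is impossible. Gaussian elimination gives a $k\times p$ matrix $X_0$ with column space $\mathcal V$, $p$ of whose rows form the identity matrix. Let $X$ consist of $M=\gamma_0p+2$ copies of each row of $X_0$, and let $\ell_0=Ms$. Then $n=Mk\ge\Gamma\ell_0>\theta B\ell_0$, so all configurations considered below are admissible.

In case (I), write $u=X_0v$. The identity rows show that $v\in\{0,1\}^p$. The configuration with $b=Xv$ has between $M$ and $\ell_0$ outliers, and $v$ fits every observation. Thus $N(v)-N(0)\ge M$, and the configuration breaks down by \eqref{eq:gain}.

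In case (II), consider any $b$ with $\ell\le B\ell_0$ nonzero components. A nonzero vector $Xv$ has at least $\Gamma\ell_0\ge2\ell$ nonzero components, so it differs from $b$ in at least $\ell$ places. Hence $\Delta=0$, and the configuration is robust. An algorithm as in Result (c) would therefore distinguish (I) from (II). \qed

\section{Proof of Theorem \ref{thm:undec}}\label{sec:proof2}

The observations can impose only linear relations on the coefficients. The prior \eqref{eq:mum} supplies squares, and the two together can express any polynomial equation. We first give this encoding, and then show that the posterior distribution reflects it.

\subsection{Encoding a polynomial equation}

Given a polynomial equation, introduce a new unknown for each intermediate sum and product. Replace each relation $\xi_3=\xi_1\xi_2$ by the two relations $\xi_4=\xi_1+\xi_2$ and $2\xi_3=\xi_4^2-\xi_1^2-\xi_2^2$, with a new unknown $\xi_4$. This produces a finite system with integer coefficients, indexed by $g$,
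\begin{equation}\label{eq:dioph}
 \sum_{h=1}^K(P_{gh}\xi_h+Q_{gh}\xi_h^2)=R_g ,
\end{equation}
which has an integer solution if and only if the polynomial has an integer root.

Let $v$ be a vector of $p=2+3(2K+1)$ variables, namely $v_1$, $v_2$ and a triple $(u_h^-,u_h,u_h^+)$ for each $h=-K,\ldots,K$. Write $D_h=u_h^+-u_h^-$. Let $A$ be the integer matrix for which $Av=0$ is the system
\begin{align}
 v_2&=2v_1,\label{eq:A1}\\
 2(u_h^--2u_h+u_h^+)&=v_1, && -K\le h\le K,\label{eq:A2}\\
 D_h+D_{-h}&=2D_0, && 1\le h\le K,\label{eq:A3}\\
 \sum_{h=1}^K\bigl[P_{gh}(D_h-D_0)+2Q_{gh}(u_h+u_{-h}-2u_0)\bigr]&=R_gv_1, &&\text{for all }g.\label{eq:A4}
\end{align}

\begin{Proposition}\label{prop:code}
If \eqref{eq:dioph} has an integer solution, then for all large $j$ there is $v\in S_j^p$ with $v_1=4$ and $Av=0$. If it has none, then $Av\ne0$ for all $j\ge3$ and all $v\in(S_j\cup\{0\})^p$ with $v_1\ne0$.
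\end{Proposition}

\begin{proof}
Given a solution, put $\xi_0=0$, $\xi_{-h}=-\xi_h$ and $s_h=j^3+\lfloor j/2\rfloor+\xi_h$. Take $v_1=4$, $v_2=8$, $u_h=s_h^2$ and $u_h^\pm=(s_h\pm1)^2$. These numbers belong to $S_j$ for large $j$ and satisfy \eqref{eq:A1}--\eqref{eq:A3}. Moreover,
\begin{equation}\label{eq:decode}
 D_h-D_0=4\xi_h,\qquad u_h+u_{-h}-2u_0=2\xi_h^2,
\end{equation}
so \eqref{eq:A4} is \eqref{eq:dioph} multiplied by $4$.

Conversely, suppose that $v\in(S_j\cup\{0\})^p$, $v_1\ne0$ and $Av=0$. Put $T=j^3\ge27$. Call $0$, $4$ and $8$ small, and call the other elements of $S_j$ large. The large elements lie in $[T^2,5T^2/4]$, so \eqref{eq:A1} forces $v_1=4$.

Each triple then satisfies $u^--2u+u^+=2$. If all three members were small, the left side would be a multiple of $4$. If $u$ were small and another member large, it would be at least $T^2-16>2$. If $u$ were large and another member small, it would be at most $8-3T^2/4<0$. Hence all three are large. Write them as $(T+t^-)^2$, $(T+t)^2$ and $(T+t^+)^2$, with integers $t^-,t,t^+\in[0,j]$. Then
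\[
 2T\,|t^--2t+t^+|=|2-(t^-)^2+2t^2-(t^+)^2|\le2+2j^2<2T .
\]
It follows that $t^\pm=t\pm d$ for an integer $d$, and the equation becomes $2d^2=2$. Thus $u_h=s_h^2$ and $D_h=4d_hs_h$, with $s_h\in[T,T+j]$ and $d_h\in\{-1,1\}$.

Equation \eqref{eq:A3} now reads $d_hs_h+d_{-h}s_{-h}=2d_0s_0$. If $d_h\ne d_{-h}$, the left side has absolute value at most $j<2T$, which is impossible. Therefore $d_h=d_{-h}=d_0$ and $s_h+s_{-h}=2s_0$. The integers $\xi_h=d_0(s_h-s_0)$ satisfy \eqref{eq:decode}, so they solve \eqref{eq:dioph} by \eqref{eq:A4}.
\end{proof}

\subsection{The configuration}

Let $M=(m+1)p+2$ and let $e_1$ be the first coordinate vector. The configuration consists of:
\begin{itemize}
\item $2M$ outliers with $x_i=e_1$ and $b_i=1$;
\item $M$ non-outliers with $x_i=e_1$;
\item for each row of $A$, $\lceil5\theta\rceil M$ non-outliers having that row as $x_i^T$.
\end{itemize}
We have $n>5\theta M$, so the configuration is admissible.

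Suppose first that \eqref{eq:dioph} has an integer solution. For large $j$, let $v^{(j)}$ be the vector from Proposition \ref{prop:code} divided by $4$, and let $t_j=4\Lambda_j$. The vector $Xv^{(j)}$ does not depend on $j$, and $v^{(j)}$ fits all observations except the $M$ in the second group. Hence $N(v^{(j)})-N(0)=M$. By \eqref{eq:mum},
\[
 \Prob(\|z-t_jv^{(j)}\|\le1)\ge c\,t_j^{-(m+1)p} .
\]
The configuration breaks down by Proposition \ref{prop:break}.

Suppose now that \eqref{eq:dioph} has no integer solution. We prove robustness by finding an integrable bound on $H_\omega$ that does not depend on $\omega$. Put $\tau=1+\sigma+1/\sigma$. For an outlier,
\[
 1+|y_i|\le(1+\sigma+|\beta_1|)(1+|r_i|/\sigma)\le\tau(1+|z_1|)(1+|r_i|/\sigma),
\]
so \eqref{eq:W} gives $f(r_i/\sigma)/f(y_i)\le CW(\tau)W(1+|z_1|)$. For a non-outlier, $x_i^Tz=\sigma^{-\kappa}(a_i-r_i)$. For either value of $\kappa$, this implies $1+|x_i^Tz|\le C\tau(1+|r_i|/\sigma)$, and hence
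\[
 f(r_i/\sigma)\le CW(\tau)/W(1+|x_i^Tz|).
\]
Apply the last bound to the $M$ observations of the second group and to $2M$ copies of a row of $A$ at which $\|Az\|$ is attained. Use $f\le C$ for the other non-outliers. We obtain
\[
 H_\omega\le C\sigma^{-n}W(\tau)^{5M}\,\Phi(z),\qquad \Phi(z):=\left[\frac{W(1+|z_1|)}{W(1+\|Az\|)^2}\right]^M .
\]
The factor involving $\sigma$ is integrable, because $n>5\theta M$ and all inverse moments of $\sigma$ are finite. It remains to show that $\E[\Phi(z)]<\infty$.

By \eqref{eq:mum}, we can write $z=\zeta+\chi$, where $\chi$ is a standard normal vector independent of $\zeta$. Each component of $\zeta$ is either $0$, in which case we say that it has level $0$, or belongs to one of the disjoint sets $\Lambda_jS_j$, in which case it has level $j$. We have
\[
 1+|z_1|\le(1+\zeta_1)(1+\|\chi\|),\qquad 1+\|A\zeta\|\le C(1+\|Az\|)(1+\|\chi\|).
\]
Therefore $\Phi(z)\le C\Phi(\zeta)W(1+\|\chi\|)^{3M}$, and it suffices to show that $\E[\Phi(\zeta)]<\infty$. Let $j$ be the level of $\zeta_1$. The function $\Phi(\zeta)$ is bounded on any finite range of values of $j$, so we need only consider large $j$. There are two cases.

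If no component has a level above $j$, then $\zeta=\Lambda_jv+\rho$, where $v\in(S_j\cup\{0\})^p$, $v_1\ne0$ and $\|\rho\|\le2j^6\Lambda_{j-1}=o(\Lambda_j)$. By Proposition \ref{prop:code}, $Av$ is a nonzero integer vector. For large $j$, it follows that $\|A\zeta\|\ge\Lambda_j/2$ and
\[
 1+\zeta_1\le1+2j^6\Lambda_j\le(1+\|A\zeta\|)^2 .
\]
Thus $\Phi(\zeta)\le1$ by \eqref{eq:W}.

The probability that some component has a level above $j$ is at most
\[
 p\sum_{i>j}(i+3)\Lambda_i^{-2}\le p/\Lambda_{j+1}=p\Lambda_j^{-(j+1)} .
\]
The total contribution of this case to $\E[\Phi(\zeta)]$ is therefore at most
\[
 p\sum_{j\ge3}\Lambda_j^{-(j+1)}W(1+2j^6\Lambda_j)^M,
\]
which is finite because $W(1+2j^6\Lambda_j)^M$ is bounded by a fixed power of $\Lambda_j$. Hence $\E[\Phi(\zeta)]<\infty$, and the configuration is robust by dominated convergence.

Finally, no algorithm decides whether a multivariate polynomial with integer coefficients has an integer root (Matiyasevich, 1970; see Davis, 1973). So none decides robustness. If all robust admissible configurations had proofs in some proof system, we could search in parallel for a root and for a proof of robustness. Exactly one search would succeed, and this would be such an algorithm. \qed

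\section{Conclusion}\label{sec:conclusion}

Within the priors of Assumption \ref{ass:prior}, the theorem of Gagnon (2025) extends from sub-exponential distributions to those with all moments finite, and to no others. Unless $\mathrm{NP}=\mathrm{coNP}$, the same boundary separates the priors for which robustness always has a short proof from those for which it does not. This gives a precise form to his view that the prior is the source of the difficulty. A user of Student's $t$ coefficient priors should thus expect easily checked guarantees to be conservative for some designs.

Our hard instances use factorial structure or replicated rows, and the priors of Theorem \ref{thm:undec} have infinitely many modes. We have not determined the complexity of the problem for designs in general position, or whether it can be undecidable for a computable unimodal prior. Improper priors, and scale priors lacking some inverse moment, are also outside our results.

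\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Ackerman, N. L., Freer, C. E. and Roy, D. M. (2019) On the computability of conditional probability. \emph{J. ACM}, 66, article 23.
\item Amaldi, E. and Kann, V. (1995) The complexity and approximability of finding maximum feasible subsystems of linear relations. \emph{Theoret. Comput. Sci.}, 147, 181--210.
\item Arashi, M. and Sadeghkhani, A. (2026) Sparse Bayesian multivariate regression with a decoupled outlier component. arXiv:2606.09307.
\item Bhattiprolu, V., Guruswami, V., Lee, E. and Ren, X. (2025) Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.
\item Cook, S. A. and Reckhow, R. A. (1979) The relative efficiency of propositional proof systems. \emph{J. Symbolic Logic}, 44, 36--50.
\item Davis, M. (1973) Hilbert's tenth problem is unsolvable. \emph{Amer. Math. Monthly}, 80, 233--269.
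\item Dawid, A. P. (1973) Posterior expectations for large observations. \emph{Biometrika}, 60, 664--667.
\item Desgagn\'e, A. (2015) Robustness to outliers in location--scale parameter model using log-regularly varying distributions. \emph{Ann. Statist.}, 43, 1568--1595.
\item Gagnon, P. (2025) Simple proof of robustness for Bayesian heavy-tailed linear regression models. arXiv:2501.06349.
\item Gagnon, P., Desgagn\'e, A. and B\'edard, M. (2020) A new Bayesian approach to robustness against outliers in linear regression. \emph{Bayesian Anal.}, 15, 389--414.
\item Gagnon, P. and Hayashi, Y. (2023) Theoretical properties of Bayesian Student-$t$ linear regression. \emph{Statist. Probab. Lett.}, 193, 109693.
\item Hamura, Y. (2023) A simple proof of posterior robustness. arXiv:2301.06099.
\item Hamura, Y., Irie, K. and Sugasawa, S. (2022) Log-regularly varying scale mixture of normals for robust regression. \emph{Comput. Statist. Data Anal.}, 173, 107517.
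\item Hamura, Y., Irie, K. and Sugasawa, S. (2024) Posterior robustness with milder conditions: contamination models revisited. \emph{Statist. Probab. Lett.}, 210, 110130.
\item Karp, R. M. (1972) Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103. Plenum.
\item Matiyasevich, Yu. V. (1970) Enumerable sets are Diophantine. \emph{Soviet Math. Dokl.}, 11, 354--358.
\item Mizera, I. and M\"uller, C. H. (1999) Breakdown points and variation exponents of robust M-estimators in linear models. \emph{Ann. Statist.}, 27, 1164--1177.
\item O'Hagan, A. (1979) On outlier rejection phenomena in Bayes inference. \emph{J. R. Statist. Soc. B}, 41, 358--367.
\item O'Hagan, A. (1990) Outliers and credence for location parameter inference. \emph{J. Amer. Statist. Assoc.}, 85, 172--176.
\item O'Hagan, A. and Pericchi, L. (2012) Bayesian heavy-tailed models and conflict resolution: a review. \emph{Braz. J. Probab. Stat.}, 26, 372--401.
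\item Pasten, H., Pheidas, T. and Vidaux, X. (2010) A survey on B\"uchi's problem: new presentations and open problems. \emph{J. Math. Sci.}, 171, 765--781.
\item Price, E., Silwal, S. and Zhou, S. (2022) Hardness and algorithms for robust and sparse optimization. arXiv:2206.14354.
\item Roth, R. M. and Viswanathan, K. (2008) On the hardness of decoding the Gale--Berlekamp code. \emph{IEEE Trans. Inform. Theory}, 54, 1050--1060.
\item Terbeck, W. and Davies, P. L. (1998) Interactions and outliers in the two-way analysis of variance. \emph{Ann. Statist.}, 26, 1279--1305.
\end{list}

\appendix

\section{Two lemmas}\label{app:lemmas}

\begin{Lemma}\label{lem:fit}
Fix a configuration. If $\eta>0$ is small enough, then for all large $\omega$ and every $\beta$, there is $v\in\R^p$ such that $x_i^Tv=b_i$ for all $i$ with $|r_i|<\eta\omega$.
\end{Lemma}

\begin{proof}
Call $J\subseteq\{1,\ldots,n\}$ inconsistent if the equations $x_i^Tv=b_i$, $i\in J$, have no common solution. In that case, $(b_i)_{i\in J}$ is at a positive distance from the closed subspace $\{(x_i^Tv)_{i\in J}:v\in\R^p\}$. Let $2\eta$ be smaller than all of these finitely many distances. If $\omega\ge\|a\|/\eta$ and $|r_i|<\eta\omega$ for all $i\in J$, then $|b_i-x_i^T\beta/\omega|<2\eta$ for all $i\in J$. Hence $J$ is not inconsistent.
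\end{proof}

\begin{Lemma}\label{lem:bounds}
For an admissible configuration, $G(\sigma)=\sigma^{-n}W(1+\sigma)^\ell$ is integrable, and the following hold for all large $\omega$.
\begin{enumerate}
\item[(i)] Fix $\eta\in(0,1)$ and $d\in\{0,\ldots,\ell\}$. If at least $\ell-d$ residuals satisfy $|r_i|\ge\eta\omega$, then $H_\omega\le C\sigma^{-n}W(1+\sigma)^{\ell-d}W(\omega)^d$.
\item[(ii)] There is a constant $c_0\in(0,1)$ such that $H_\omega\le CG(\sigma)$ whenever $\|\beta\|\le c_0\omega$.
\item[(iii)] Fix a vector $v$, a number $R>0$ and a compact interval $I\subset(0,\infty)$. If $\sigma\in I$ and $\|X\beta-\omega Xv\|\le R$, then $H_\omega\ge cW(\omega)^{N(v)-N(0)}$. The constants depend on $v$ only through $Xv$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Since $\theta\ell<n$, the function $G$ is bounded on $[1,\infty)$. On $(0,1]$ it is at most $C\sigma^{-n}$, so it is integrable. For $i\in\Oset$, $1+|y_i|$ lies between two constant multiples of $\omega$, and \eqref{eq:W} gives $c\le W(\omega)f(y_i)\le C$.

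If $|r_i|\ge\eta\omega$, then $\omega\le\eta^{-1}(1+\sigma)(1+|r_i|/\sigma)$, and so $f(r_i/\sigma)\le CW(1+\sigma)/W(\omega)$. Using this for $\ell-d$ residuals and $f\le C$ for the others proves (i).

If $c_0$ is small and $\|\beta\|\le c_0\omega$, every outlier has $|r_i|\ge|b_i|\omega/2$. Thus (ii) follows from (i) with $d=0$.

In (iii), the $N(v)$ fitted observations have bounded residuals, and the others have $|r_i|\le C\omega$. The lower bound on $f$ in \eqref{eq:W} gives $H_\omega\ge cW(\omega)^{\ell-(n-N(v))}$, which is the claim.
\end{proof}

\section{Priors with power tails}\label{app:student}

We prove Proposition \ref{prop:complete}. Hardness follows from Theorem \ref{thm:main}(b), since the absolute moment of order $q-1$ is infinite. For membership in coNP, we compare tail exponents, in the spirit of the credences of O'Hagan (1990). We show that an admissible configuration is robust if and only if
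\begin{equation}\label{eq:crit}
 \theta\,(N(v)-N(0))<q\|v\|_0\qquad\text{for all }v\ne0 .
\end{equation}
This suffices. Indeed, \eqref{eq:crit} fails exactly when there are a set $J$ of observations meeting $\Oset$ and a set $T$ of coordinates such that $\theta(|J|-n+\ell)\ge q|T|$ and some vector supported in $T$ fits all of $J$. Such a pair can be checked in polynomial time by Gaussian elimination.

\emph{Necessity.} Let $v\ne0$ violate \eqref{eq:crit}. Choose a compact interval $I\subset(0,\infty)$ with $\Prob(\sigma\in I)>0$, and $R\ge1$ with $\mu([-R,R])>0$. For large $\omega$, the event
\[
 \mathcal E_\omega=\{\sigma\in I,\ \|z-\omega\sigma^{-\kappa}v\|\le R\}
\]
has probability at least $c\,\omega^{-q\|v\|_0}$. On this event, $H_\omega\ge c\,\omega^{q\|v\|_0}$ by Lemma \ref{lem:bounds}(iii) and \eqref{eq:W}. Its contribution to $\E[H_\omega]$ is thus bounded away from $0$. Every fixed $(\beta,\sigma)$ eventually lies outside $\mathcal E_\omega$, so by Fatou's lemma the contribution of the complement has lower limit at least $\E[H_\infty]$. Hence $\liminf\E[H_\omega]>\E[H_\infty]$, and the configuration is not robust.

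\emph{Sufficiency.} Assume \eqref{eq:crit}. Apply Lemma \ref{lem:fit} after adding $p$ artificial observations whose covariates are the coordinate vectors and whose values are $0$. Take the resulting $\eta$ smaller than $1$ and than every $|b_i|$, $i\in\Oset$. Partition the parameter space according to the sets
\[
 J=\{i\le n:|r_i|<\eta\omega\},\qquad T=\{j\le p:|\beta_j|\ge\eta\omega\}.
\]
The region where $J\cap\Oset=\emptyset$ eventually contains every fixed point, and there $H_\omega\le CG(\sigma)$ by Lemma \ref{lem:bounds}(i). Its contribution to $\E[H_\omega]$ tends to $\E[H_\infty]$ by dominated convergence. It remains to show that the contribution of each pair $(J,T)$ with $J\cap\Oset\ne\emptyset$ tends to $0$.

If such a pair occurs for large $\omega$, then by Lemma \ref{lem:fit} some vector supported in $T$ fits all of $J$. Let $d$ be the rank of the submatrix $X_{J,T}$, and choose an invertible $d\times d$ submatrix $X_{J',T'}$ of it. The columns indexed by $T'$ span the column space of $X_{J,T}$, so some $v$ supported in $T'$ also fits all of $J$. This vector is nonzero because it fits an outlier. With $u=n-|J|$, condition \eqref{eq:crit} gives
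\[
 \theta\ell<qd+\theta u .
\]

Condition on $\sigma$ and on the coefficients outside $T'$. On the region considered, the conditional density of the $d$ remaining coefficients is at most $C(1+\sigma)^{(q-1)d}\omega^{-qd}$. The Lebesgue integral of $\prod_{i\in J'}f(r_i/\sigma)$ over those coefficients is $\sigma^d/|\det X_{J',T'}|$. Each of the $u$ observations outside $J$ has $f(r_i/\sigma)\le C((1+\sigma)/\omega)^\theta$, and the other factors $f(r_i/\sigma)$ are bounded. Given $\sigma$, the contribution of the pair is therefore at most
\begin{equation}\label{eq:last}
 C\sigma^{-n}W(\omega)^\ell\left(\frac{1+\sigma}{\omega}\right)^{\rho}
\end{equation}
with $\rho=qd+\theta u$. The bound also holds with $\rho=0$, because $f\le C$, and hence with every exponent in between. Take $\rho=\min\{qd+\theta u,n\}$. Then $\E[\sigma^{-n}(1+\sigma)^\rho]<\infty$ and $\rho>\theta\ell$, so the expectation of \eqref{eq:last} tends to $0$. \qed

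\end{document}
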